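# A Galois correspondence for piecewise linear representation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite group and any collection of positively homogeneous, piecewise linear, equivariant activation maps. We determine which maps the resulting neural networks compute exactly, assuming only that the trivial representation carries a nonlinearity and communicates with the other simple representations in use. They are the piecewise linear maps that commute with a finite inverse monoid of partial symmetries, and this gives a Galois correspondence. In particular, every piecewise linear map that these networks approximate is itself a network. As applications, we show that the overtones created by ReLU can be discarded, and that ReLU on pairs of simple representations generates all of piecewise linear representation theory. Single simple representations do not suffice if the group is a product of two proper subgroups.

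**Contents.** 1. Introduction. 2. Architectures and their Galois monoids. 3. Reduction to simple representations. 4. Example: cyclic groups.

## 1. Introduction

An equivariant neural network is a composition of equivariant linear maps and a few kinds of nonlinear ones. Gibson, Tubbenhauer and Williamson [GTW] proposed to study such networks through ***piecewise linear representation theory***, in which the actions stay linear and the maps become piecewise linear. They cut ReLU into blocks between simple representations, and showed that normal subgroups decide which simple representations can interact. They compared this with Galois theory.

That leaves open what happens when the blocks are composed. Which maps does a given supply of blocks generate? Can the whole theory be recovered from simple representations? We answer the first question by a Galois correspondence, and then apply it to the second.

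### 1A. What we prove

We start with $G=\mathbb Z/6\mathbb Z$. Its simple real representations $L_0,L_1,L_2,L_3$ are the frequencies $0,1,2,3$. Consider networks in which each activation takes one frequency, adds a threshold from $L_0$, applies ReLU in the regular representation, and projects to one frequency.

A pure tone produces only its overtones. So if the input has no $L_1$ component, then no later feature has one. ReLU on the whole regular representation behaves differently: it mixes $L_2$ and $L_3$ into the combination tone $L_1$.

Our networks therefore have more symmetry than $G$ explains. They commute with the identity map of the subspace "no $L_1$ component", a symmetry that is only ***partially defined***. We will see that this is their only restriction. Every equivariant piecewise linear map that respects this subspace is computed exactly by such a network.

In general, call a set $\mathcal A$ of positively homogeneous, piecewise linear, equivariant maps an ***architecture***. Examples are ReLU on permutation representations, its blocks between simple representations, max pooling and sorting. The partial linear symmetries commuting with $\mathcal A$ form its ***Galois monoid*** $\mathrm{Gal}(\mathcal A)$. We call $\mathcal A$ ***connected*** if invariant scalars can be processed nonlinearly, can detect every nonzero vector, and can switch every vector on and off. Our main theorem is an inclusion-reversing bijection

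$$
\left\{\begin{array}{c}\text{classes of maps computed}\\ \text{by connected architectures}\end{array}\right\}
\ \longleftrightarrow\
\left\{\begin{array}{c}\text{finite monoids of partial symmetries that contain }G\\ \text{and are closed under inverses and meets}\end{array}\right\}.
$$

### 1B. Main contributions

(i) We prove this correspondence. See Theorem 2B.3.

(ii) For connected architectures, a piecewise linear map that can be approximated is computed exactly, at a depth independent of the map and of the number of channels. See Theorem 2B.4. For every architecture, universal approximation without biases implies universal exact representation. See Corollary 2B.5.

(iii) After each ReLU on the regular representation, one may delete every nontrivial simple representation that occurs in neither the input nor the output. No piecewise linear map is lost. See Theorem 3A.2.

(iv) The blocks $L\oplus L'\to K$ of ReLU, with $L,L',K$ simple, generate all equivariant piecewise linear maps. Among groups that are not perfect, the blocks $L\oplus\mathbb R\to K$ do so exactly for cyclic groups of prime power order. See Theorems 3B.1 and 3C.1.

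### 1C. Related work

The framework and the normal subgroup criterion are from [GTW]. They were extended to compact groups in [Ai] and refined by degree in [Sh]. These papers concern the existence and structure of maps, and the output of single layers.

Approximation by equivariant networks is well studied, see [MFSL, Ra]. The closest general results are [PDLS, PPLTW], which describe separation and approximation for pointwise activations on permutation representations. Gated nonlinearities are known to be nonuniversal in examples [FWW, Appendix D]. Band-limited activations are studied in [FW]. Approximation rates for Hölder functions and several specific architectures are proved in [SHLSD].

Without symmetry, ReLU networks compute all piecewise linear maps [ABMM], and two hidden layers suffice [BHRSY]. With symmetry, exact and approximate computation can differ: one round of piecewise linear sum or Janossy pooling is not injective on multisets [AGARD, RD]. Our results show that this gap closes at bounded depth for every connected architecture.

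Several ideas are borrowed. Describing term operations by isomorphisms between subalgebras is Pixley's notion of quasi-primality for finite algebras [Pi], and Section 2C follows the two-point interpolation method of [BP]. For monoids with meets and monoids of partial linear maps see [Le, EF]. An exact Stone–Weierstrass theorem for scalar piecewise linear functions is in [CM]. Section 2F resembles the weighted frames of [DLS], with the level sets of the Lovász extension in place of weights.

To our knowledge, the results (i)–(iv) are new. So is the rigidity argument in Sections 2D and 2E, which passes from interpolation at two points to identities valid everywhere.

## 2. Architectures and their Galois monoids

### 2A. Architectures

**Notation 2A.1.** Let $G$ be a finite group. Fix a set $S$ of pairwise nonisomorphic simple real representations, containing the trivial one $\mathbb R$, and put
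$$q=\sum_{L\in S}\dim L.$$
The letters $V,W$ denote finite direct sums of members of $S$. We write $\mathrm{Fun}(X)$ for the permutation representation on a finite $G$-set $X$, and $R=\mathrm{Fun}(G)$. Constants in $O(\cdot)$ are absolute.

Piecewise linear maps are continuous and have finitely many affine pieces. A map is ***homogeneous*** if $f(tv)=tf(v)$ for $t\ge0$. A homogeneous piecewise linear map is linear on the closed chambers of some arrangement of linear hyperplanes. We write $t^+=\max(t,0)$.

**Definition 2A.2.** An ***architecture*** is a set $\mathcal A$ of homogeneous, piecewise linear, equivariant maps $V\to W$, for varying $V$ and $W$. Its members are the ***activations***.

A ***network*** has a finite sequence of units. Each unit applies an activation to an equivariant linear function of the input and the earlier units. The output is an equivariant linear function of the input and all units. The ***size*** is the number of units, and the ***depth*** is the largest number of units on a path.

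We identify a network with the map it computes, and write $\mathrm{Net}(\mathcal A)$ for the class of these maps. A ***network with biases*** is a map $v\mapsto h(v,1)$, where $h\colon V\oplus\mathbb R\to W$ is a network.

Thus $\mathrm{Net}(\mathcal A)$ is generated by $\mathcal A$ and the equivariant linear maps under composition and direct sums. The networks $V\to W$ form a vector space.

**Definition 2A.3.** The architecture is ***connected*** if the following hold.

- **(C1)** Some network $\mathbb R\to\mathbb R$ is not linear.
- **(C2)** For $L\in S$ and $0\ne v\in L$, some network $h\colon L\to\mathbb R$ has $h(v)\neq0$.
- **(C3)** For $L\in S$ and $v\in L$, some network $k\colon L\oplus\mathbb R\to L$ has $k(v,1)=v$ and $k(v,0)=0$.

Each condition concerns values at no more than two points, and the networks may depend on $v$.

**Lemma 2A.4.** Suppose each $L\in S$ has equivariant linear maps $\iota\colon L\to\mathrm{Fun}(X)$ and $p\colon\mathrm{Fun}(X)\to L$ with $p\iota=\mathrm{id}$, such that
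$$(v,t)\mapsto p\,\mathrm{ReLU}(\iota v+t\mathbf 1),\qquad v\mapsto\sum_{x\in X}\mathrm{ReLU}(\iota v)(x)$$
are networks. Then $\mathcal A$ is connected.

*Proof.* The norm $\sum_x|(\iota v)(x)|$ is a network, which gives (C1) and (C2). For $L=\mathbb R$, a linear map gives (C3). Otherwise $p\mathbf 1=0$, and
$$k(x,t)=p\,\mathrm{ReLU}(\iota x+ct\mathbf 1)-p\,\mathrm{ReLU}(\iota x-ct\mathbf 1)$$
works for $c$ large. ∎

By a ***vanilla network*** we mean an ordinary ReLU network, with arbitrary weights and biases and no symmetry. We use the following result.

**Theorem 2A.5** ([BHRSY, Theorem 1]). Every piecewise linear map $\mathbb R^m\to\mathbb R$ is computed by a vanilla network with two hidden layers.

If $f$ is homogeneous, the biases can be set to zero, as one sees from $f(v)=\epsilon f(v/\epsilon)$ when $\epsilon\to0$. The number two matters only for our depth bounds. For everything else [ABMM] is enough.

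### 2B. Partial symmetries and the main theorems

**Definition 2B.1.** Suppose $\gamma$ assigns to each $V$ a subspace $\mathrm{dom}_V\gamma$ and an injective linear map $\gamma\colon\mathrm{dom}_V\gamma\to V$. A map $f\colon V\to W$ ***commutes*** with $\gamma$ if
$$v\in\mathrm{dom}_V\gamma\quad\Longrightarrow\quad f(v)\in\mathrm{dom}_W\gamma\ \text{ and }\ f(\gamma v)=\gamma f(v).$$
We call $\gamma$ a ***partial symmetry*** if every equivariant linear map commutes with it and it is the identity on all of $\mathbb R$.

A partial symmetry respects direct sums, so it is determined by its graphs on the $L\in S$. Partial symmetries can be composed and inverted as partial bijections. Intersecting graphs gives the ***meet*** $\gamma\wedge\gamma'$. The idempotents $e$ are the partial identities, and we write $V^e=\mathrm{dom}_Ve$.

A ***symmetry monoid*** is a set of partial symmetries that contains the actions of all $g\in G$ and is closed under these three operations. The partial symmetries that commute with all activations form a symmetry monoid, the ***Galois monoid*** $\mathrm{Gal}(\mathcal A)$. It commutes with all networks, with or without biases.

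For a symmetry monoid $M$, let $\mathrm{PL}_M$ be the architecture of all homogeneous piecewise linear maps commuting with $M$. Then $\mathrm{Net}(\mathrm{PL}_M)=\mathrm{PL}_M$.

**Example 2B.2.** For a subgroup $H\subset G$, the meet $e_H=\bigwedge_{h\in H}h$ is the identity on the fixed spaces $V^H$. The elements $ge_H$ form the smallest symmetry monoid $M_G$. A map commutes with $M_G$ exactly when it is equivariant. ◇

**Theorem 2B.3 (The Galois correspondence).**

(a) If $\mathcal A$ is connected, then $\mathrm{Gal}(\mathcal A)$ is finite and $\mathrm{Net}(\mathcal A)=\mathrm{PL}_{\mathrm{Gal}(\mathcal A)}$.

(b) If $M$ is a finite symmetry monoid, then $\mathrm{PL}_M$ is connected and $\mathrm{Gal}(\mathrm{PL}_M)=M$.

(c) If $\mathcal A$ is connected, then a finite subset of $\mathcal A$ generates $\mathrm{Net}(\mathcal A)$, and only finitely many classes $\mathrm{Net}(\mathcal A')$ contain $\mathrm{Net}(\mathcal A)$.

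By (b), connectedness is also necessary for the conclusion of (a).

**Theorem 2B.4 (Approximable means computable).** Let $\mathcal A$ be connected and let $f\colon V\to W$ be piecewise linear. The following are equivalent.

(a) $f$ is a network with biases.

(b) $f$ lies in the pointwise closure of the networks with biases.

(c) $f$ commutes with $\mathrm{Gal}(\mathcal A)$.

In this case depth $O(q^2)$ suffices, and no biases are needed if $f$ is homogeneous. Moreover, a continuous map is a locally uniform limit of networks with biases if and only if it commutes with $\mathrm{Gal}(\mathcal A)$.

**Corollary 2B.5.** Let $\mathcal A$ be any architecture. If all homogeneous equivariant piecewise linear maps lie in the pointwise closure of the networks, then all of them are networks.

*Proof.* The pairs of values that networks take at two given points form a finite dimensional vector space, which is closed. So $\mathcal A$ inherits (C1)–(C3) from $\mathrm{PL}_{M_G}$, which is connected by Lemma 2A.4. Now apply Theorem 2B.4. ∎

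The rest of Section 2 proves the two theorems. In Sections 2C–2F, $\mathcal A$ is connected.

### 2C. Two points at a time

**Lemma 2C.1.**

(a) $\mathrm{ReLU}\colon\mathbb R\to\mathbb R$ is a network of size two and depth one. Hence every homogeneous piecewise linear map between trivial representations is a network of depth at most two.

(b) Given a network $h$ on $V$ and $v,v'\in V$, some network of depth at most $2q$ agrees with $h$ at $v$ and $v'$.

(c) There is an even network $\nu\colon V\to\mathbb R$ of depth $O(q)$ that is positive away from $0$.

(d) For $w\in W$ there is a network $k\colon W\oplus\mathbb R\to W$ of depth at most $2q$ with $k(w,1)=w$ and $k(x,0)=0$ for all $x$.

*Proof.* (a) In a network with input $\mathbb R$, all features are $G$-fixed. If all activations were odd on fixed vectors, then all networks $\mathbb R\to\mathbb R$ would be odd and homogeneous, hence linear. So by (C1) there are an activation $\sigma$ and a fixed vector $x$ with $y=\sigma(x)+\sigma(-x)\ne0$. Then $\sigma(tx)+\sigma(-tx)=|t|y$. Since $y$ is fixed, an invariant linear form extracts $|t|$. The second statement follows from Theorem 2A.5.

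(b) Let $Z^d_W$ be the space of pairs $(h(v),h(v'))$, where $h\colon V\to W$ has depth at most $d$. These spaces increase with $d$ and respect direct sums in $W$. The family $Z^{d+1}$ is obtained from the family $Z^d$ by applying activations and linear maps. So once two consecutive families agree, all later ones do. This happens by $d=2q$, since $\sum_{L\in S}\dim Z^d_L\le2q$.

(c) By (C2), (b) and compactness of a sphere, there are finitely many networks $h_i\colon L\to\mathbb R$ of depth at most $2q$ whose only common zero is $0$. Put $\nu(v)=\sum_i\big(|h_i(v)|+|h_i(-v)|\big)$. For general $V$, sum over a decomposition into simple representations.

(d) Apply (C3) and (b) to each simple summand, and then subtract $k(x,0)$. ∎

We fix these functions $\nu$, and write $\Sigma_V=\{v\in V:\nu(v)=1\}$, a compact set. For nonzero $a,b\in V$, write $a\sim b$ if $h(a)=h(b)$ for all networks $h\colon V\to\mathbb R$. Put
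$$W(a)=\{h(a): h\colon V\to W\text{ a network}\}.$$

**Lemma 2C.2.** If $a\sim b$, then $h(a)\mapsto h(b)$ defines an element $\gamma_{a,b}\in\mathrm{Gal}(\mathcal A)$ with domains $W(a)$. In particular, a network that vanishes at $a$ vanishes at $b$.

*Proof.* We have $\nu(h(a))=\nu(h(b))$, so $h(a)=0$ if and only if $h(b)=0$. The rule is therefore well defined, linear and injective. It is the identity on all of $\mathbb R$, as $\nu(a)\neq0$. It commutes with networks because they are closed under composition. ∎

**Lemma 2C.3.** Let $a\in\Sigma_V$, and let $Y\subset\Sigma_V$ be compact with no point equivalent to $a$. There is a network $\beta\colon V\to\mathbb R$ of depth $O(q)$ with $\beta\ge0$, $\beta(a)=1$ and $\beta|_Y=0$.

*Proof.* By compactness and Lemma 2C.1(b), there are finitely many scalar networks $h_i$ of depth at most $2q$ such that $\psi=\sum_i|h_i-h_i(a)\nu|$ is positive on $Y$. Take $\beta=(\nu-c\psi)^+$ with $c$ large. ∎

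### 2D. Rigidity

An equivariant network cannot output a constant vector unless that vector is fixed by $G$. The next lemma says that locally it can. The reason is that the slopes of a piecewise linear map are constant on its pieces.

**Lemma 2D.1 (Local constants).** Let $a\in\Sigma_V$. Its equivalence class $[a]\subset\Sigma_V$ is finite. There are disjoint open neighborhoods $O_b\subset\Sigma_V$ of the points $b\in[a]$, and a network $\mu\colon V\oplus\mathbb R\to V$ of depth $O(q)$, such that $\mu(x,0)=0$ for all $x\in V$ and
$$\mu(x,s)=sb\qquad\text{for }x\in O_b,\ 0\le s\le1.\tag{1}$$

*Proof.* We first obtain (1) for all $b$ in a given finite subset $F\subset[a]$. Take $k$ from Lemma 2C.1(d), with $k(a,1)=a$. The network $x\mapsto k(x,\nu(x))-x$ vanishes at $a$, so Lemma 2C.2 gives $k(b,1)=b$ for all $b\in F$.

Choose a hyperplane arrangement in $V\oplus\mathbb R$ on whose closed chambers $k$ is linear. Call $t\in(0,1)$ *regular* if, for every $b\in F$, each hyperplane through $(b,t)$ contains the line $\{b\}\times\mathbb R$. Only finitely many $t$ are not regular.

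***Claim.*** If $t$ is regular, $b\in F$, and $(x,s)$ is close to $(b,0)$, then
$$k(x,t+s)-k(x,t)=s\,\partial_tk(b,t).$$

***Proof of Claim.*** Take a box $O\times I$ around $(b,t)$ that meets only the hyperplanes through $(b,t)$. These are all parallel to the last coordinate axis. Hence, for $x\in O$, each defining linear form of the arrangement has constant sign on $\{x\}\times I$. On $\{b\}\times I$ it has the same sign or vanishes. So one closed chamber contains both segments, and $k$ is linear on it. □

The nonregular values cut $(0,1)$ into intervals. Let $c_i$ be their lengths, and pick a point $t_i$ in each. Since $k(b,\cdot)$ is affine on each interval,
$$\sum_ic_i\,\partial_tk(b,t_i)=k(b,1)-k(b,0)=b\qquad(b\in F).$$
By the Claim, for small $\epsilon>0$ and small neighborhoods $O_b$, the network
$$\mu(x,s)=\frac1\epsilon\sum_ic_i\Big(k\big(x,t_i\nu(x)+\epsilon s\big)-k\big(x,t_i\nu(x)\big)\Big)$$
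satisfies (1) for $b\in F$. It vanishes when $s=0$.

Now take $F=\{a\}$. The network $x\mapsto\mu(x,\nu(x))-x$ vanishes at $a$, hence on $[a]$, and it equals $a-x$ on $O_a$. Thus $a$ is isolated in $[a]$. The same holds for every point of $[a]$, and $[a]$ is compact. So $[a]$ is finite, and we may take $F=[a]$. ∎

### 2E. Resolving the identity

We now write every vector as a combination of finitely many constant vectors, in a way that networks can access.

**Proposition 2E.1.** For each $V\ne0$ there are a finite set $\Omega\subset\Sigma_V$ and, for $j=1,\dots,N$,

- networks $\lambda_j\colon V\to\mathbb R$ and $\mu_j\colon V\oplus\mathbb R\to V$ of depth $O(q^2)$, with $\lambda_j\ge0$,
- functions $u_j\colon V\to\Omega$, not necessarily continuous,

such that, for all $v\in V$,
$$v=\sum_j\lambda_j(v)u_j(v),\tag{2}$$
$$\mu_j(v,s)=s\,u_j(v)\qquad\text{for }0\le s\le\lambda_j(v).\tag{3}$$

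*Proof.* We can treat the simple summands in parallel, so assume $V$ is simple. We subtract terms so that the remainder drops in dimension.

***Claim.*** Let $P\subset V$ be a finite union of subspaces of dimension at most $d$, where $d\geq1$. There are finitely many triples $(\lambda_i,\mu_i,u_i)$ as above, of depth $O(q)$ and satisfying (3), such that the network
$$r(v)=v-\sum_i\mu_i(v,\lambda_i(v))=v-\sum_i\lambda_i(v)u_i(v)$$
maps $P$ into a finite union of subspaces of dimension at most $d-1$.

***Proof of Claim.*** We may assume $P\neq0$. Write $P$ as a finite union of nonzero closed convex polyhedral cones $Q$, on each of which $\nu$ agrees with a linear form $\ell_Q$.

For each $a\in\Sigma_V$, take $\mu_a$ and the $O_b$ from Lemma 2D.1. Shrink each $O_b$ so that it meets only those $Q$ that contain $b$. By Lemma 2C.3 there is a network $\beta_a\ge0$ with $\beta_a(a)=1$ that vanishes on $\Sigma_V\setminus\bigcup_{b\in[a]}O_b$.

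By compactness we can choose $a_1,\dots,a_m$ and positive multiples $\beta_i$ of $\beta_{a_i}$ with $\sum_i\beta_i\ge\nu$. Put $\mu_i=\mu_{a_i}$ and
$$\lambda_i=\min(\nu,\beta_1+\dots+\beta_i)-\min(\nu,\beta_1+\dots+\beta_{i-1}).$$
Then $0\le\lambda_i\le\beta_i$ and $\sum_i\lambda_i=\nu$.

If $\lambda_i(v)>0$, then $v/\nu(v)\in O_b$ for a unique $b\in[a_i]$, and we put $u_i(v)=b$. Otherwise put $u_i(v)=a_i$. Property (3) follows from (1), homogeneity and $\mu_i(v,0)=0$.

Now let $v\in Q$. If $\lambda_i(v)>0$, then $O_{u_i(v)}$ meets $Q$. So $u_i(v)\in Q$, and $\ell_Q(u_i(v))=\nu(u_i(v))=1$. Therefore $r(v)\in\operatorname{span}Q$ and
$$\ell_Q(r(v))=\nu(v)-\sum_i\lambda_i(v)=0.$$
As $\ell_Q$ does not vanish on $Q$, the set $r(Q)$ lies in a proper subspace of $\operatorname{span}Q$. □

Start with $P=V$, and apply the Claim repeatedly to the remainder. After at most $\dim V\le q$ rounds the remainder is zero. Precompose the data of each round with the remainder maps of the earlier rounds. This preserves (3), and summing over all rounds gives (2). ∎

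**Corollary 2E.2.** Let $\gamma\in\mathrm{Gal}(\mathcal A)$ and $v\in\mathrm{dom}_V\gamma$. Then $\lambda_j(\gamma v)=\lambda_j(v)$. If this number is positive, then $u_j(v)\in\mathrm{dom}_V\gamma$ and $u_j(\gamma v)=\gamma u_j(v)$. Moreover, $\mathrm{Gal}(\mathcal A)$ is finite.

*Proof.* Both $\lambda_j$ and $\lambda_ju_j$ are networks, which gives the first two statements. By (2), the graph of $\gamma$ on $V$ is then spanned by a subset of $\Omega\times\Omega$. Take $V=\bigoplus_{L\in S}L$. ∎

### 2F. A Reynolds operator

A map can be made equivariant for a finite group by averaging. Partial symmetries are defined only on subspaces, so averaging over them destroys continuity. We use a telescoping sum instead. Fix norms on $V$ and $W$.

**Theorem 2F.1 (Symmetrizing vanilla networks).** There are a constant $C=C(\mathcal A,V,W)$ and a linear projection $\Pi$, from all maps $V\to W$ onto the maps commuting with $\mathrm{Gal}(\mathcal A)$, with the following properties.

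(a) For all $r>0$, $\ \sup_{\|v\|\le r}\|\Pi f(v)\|\le C\sup_{\|v\|\le Cr}\|f(v)\|$.

(b) If $f$ is a vanilla network with $m$ neurons and $d$ hidden layers, then $\Pi f$ is a network with biases of size at most $C(m+1)$ and depth at most $d+O(q^2)$. If $f$ has no biases, then $\Pi f$ needs none.

*Proof.* We may assume $V\ne0$. Take the data of Proposition 2E.1. For nonempty $J\subset\{1,\dots,N\}$ put
$$\tau_J=\max\big(\{0\}\cup\{\lambda_j:j\notin J\}\big),\qquad\delta_J=\Big(\min_{j\in J}\lambda_j-\tau_J\Big)^+,\qquad u_J=(u_j)_{j\in J}.$$
For $a=(a_j)\in\Omega^J\subset V^J$ put
$$\Delta_af(v)=f\Big(\sum_{j\in J}(\lambda_j-\tau_J)(v)\,a_j\Big)-f\Big(\sum_{j\in J}(\lambda_j-\tau_J-\delta_J)(v)\,a_j\Big).$$
This depends on $v$ only through the scalars $\lambda_j(v)$, and it vanishes if $\delta_J(v)=0$.

Choose a representative $a$ of each $\sim$-class in $\Omega^J$, and a linear projection $\pi_a\colon W\to W(a)$. Let $\pi\colon W\to W^G$ be a linear projection. Define
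$$\Pi f(v)=\pi f(0)+\sum_J\gamma_{a,u_J(v)}\,\pi_a\Delta_af(v),\tag{4}$$
where in the term for $J$, the tuple $a$ is the representative of $u_J(v)$. This is linear in $f$. Only finitely many linear maps $\gamma_{a,b}\pi_a$ occur, and the $\lambda_j$ are homogeneous and continuous. This gives (a).

***Claim 1.*** $\Pi f$ commutes with $\mathrm{Gal}(\mathcal A)$.

***Proof of Claim 1.*** Let $v\in\mathrm{dom}_V\gamma$. The vector $\pi f(0)\in W^G$ is fixed by $\gamma$. We have $\delta_J(\gamma v)=\delta_J(v)$, so consider a term with $\delta_J(v)>0$. By Corollary 2E.2, $u_J(\gamma v)=\gamma u_J(v)\sim u_J(v)$. Hence $v$ and $\gamma v$ have the same $a$ and the same value of $\pi_a\Delta_af$. Write that value as $h(a)$ for a network $h$. The terms at $v$ and $\gamma v$ are then $h(u_J(v))$ and $h(\gamma u_J(v))$, and $h$ commutes with $\gamma$. □

***Claim 2.*** If $f$ commutes with $\mathrm{Gal}(\mathcal A)$, then $\Pi f=f$.

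***Proof of Claim 2.*** Equivariance gives $\Pi f(0)=\pi f(0)=f(0)$. Fix $v\ne0$. Let $t_1>\dots>t_r$ be the distinct positive values among the $\lambda_j(v)$, and let $t_{r+1}=0$. Put
$$v^t=\sum_j(\lambda_j(v)-t)^+u_j(v).$$
Then $v^{t_1}=0$, and $v^0=v$ by (2).

The sets with $\delta_J(v)>0$ are $J_i=\{j:\lambda_j(v)\ge t_i\}$ for $1\le i\le r$. For these, $\tau_{J_i}(v)=t_{i+1}$ and $\delta_{J_i}(v)=t_i-t_{i+1}$.

The partial symmetry $\gamma_{a,u_{J_i}(v)}$ sends $a_j$ to $u_j(v)$. So it sends the two arguments of $f$ in $\Delta_af(v)$ to $v^{t_{i+1}}$ and $v^{t_i}$. Since $f$ commutes with it, $\Delta_af(v)\in W(a)$, and the term for $J_i$ is $f(v^{t_{i+1}})-f(v^{t_i})$. The sum (4) telescopes to $f(v)$. □

It remains to prove (b). Fix $J$ and a representative $a$. Write $\pi_a=\sum_l\xi_l(\cdot)\,w_l$, with linear forms $\xi_l$ and vectors $w_l\in W(a)$. Choose networks $h'_l\colon V^J\to W$ of depth at most $2q$ with $h'_l(a)=w_l$.

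All points of $\Omega^J$ have $\nu=|J|$. So Lemma 2C.3, after rescaling, gives a network $\beta$ with $\beta(a)=1$ that vanishes on the other classes in $\Omega^J$. Let $k_l$ be the network of Lemma 2C.1(d) for $w_l$, and put $h_l=k_l(h'_l,\beta)$. Then $h_l(a)=w_l$, and for $b\in\Omega^J$,
$$h_l(b)=\begin{cases}\gamma_{a,b}w_l&\text{if }b\sim a,\\0&\text{otherwise.}\end{cases}$$
Thus $\Pi f(v)-\pi f(0)$ is the sum, over all $J$, all representatives $a$ and all $l$, of the products
$$\theta(v)\,h_l(u_J(v)),\qquad\text{where }\theta=\xi_l\circ\Delta_af.$$

The coordinates of the arguments of $f$ in $\Delta_af$ are invariant scalars, computed at depth $O(q^2)$. By Lemma 2C.1(a) we can compute $\theta$ by running two copies of $f$ on trivial representations.

Since $f$ is Lipschitz, there is $c>0$ with $|\theta|\le c\,\delta_J$. Put $s_\pm=(\pm\theta)^+/c$, so that $0\le s_\pm\le\delta_J\le\lambda_j$ for $j\in J$. By (3) and the homogeneity of $h_l$,
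$$\theta(v)\,h_l(u_J(v))=c\,h_l\Big(\big(\mu_j(v,s_+(v))\big)_{j\in J}\Big)-c\,h_l\Big(\big(\mu_j(v,s_-(v))\big)_{j\in J}\Big).$$
The right-hand side has depth at most $d+O(q^2)$. The number of copies of $f$ and the number of other units do not depend on $f$. The only biases are $\pi f(0)$ and those of $f$. ∎

*Proof of Theorems 2B.4 and 2B.3(a).* In Theorem 2B.4, (a) implies (b). Also (b) implies (c), because the graphs of a partial symmetry are closed. If (c) holds, then $f=\Pi f$, so Theorems 2A.5 and 2F.1 give (a), with the stated depth and biases.

If $f$ is continuous and commutes with $\mathrm{Gal}(\mathcal A)$, take vanilla networks $f_i\to f$ locally uniformly. Then $\Pi f_i\to\Pi f=f$ locally uniformly. The converse again holds because graphs are closed.

Theorem 2B.3(a) is the homogeneous case together with Corollary 2E.2. ∎

**Remark 2F.2.** Theorem 2F.1 also transfers approximation rates. Suppose $f$ commutes with $\mathrm{Gal}(\mathcal A)$ and is within $\epsilon$ of a vanilla network with $m$ neurons on the ball of radius $Cr$. Then it is within $C\epsilon$ of a network with biases of size at most $C(m+1)$ on the ball of radius $r$. The constant $C$ may be very large, and we do not estimate it.

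### 2G. The correspondence

It remains to show that every finite symmetry monoid $M$ occurs. For $v\in V$, let $e_v\in M$ be the product of all idempotents whose domain contains $v$.

**Lemma 2G.1.** Let $0\ne v\in V$ and $w\in W^{e_v}$. Suppose $v'\in V$ is not a positive multiple of any $\gamma v$ with $\gamma\in M$. Then some $f\in\mathrm{PL}_M$ has $f(v)=w$ and $f(v')=0$.

*Proof.* Let $Z_0$ be the union of the closed rays through the points $\gamma v$ and $\gamma v'$, whenever these are defined. On $Z_0$ put $f(t\gamma v)=t\gamma w$ and $f(t\gamma v')=0$, for $t\ge0$. Here $\gamma w$ is defined because $w\in W^{e_v}$.

This is consistent. The two families of rays meet only at $0$. If $\gamma v=t\gamma'v$ with $t>0$, then $t=1$, since otherwise the powers of $\gamma^{-1}\gamma'$ would be distinct. So $v$ lies in the domain of $\gamma\wedge\gamma'$, hence so does $w$, and $\gamma w=\gamma'w$. By construction $f$ commutes with $M$ on $Z_0$.

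Define the rank of an idempotent $e\in M$ as $\sum_{L\in S}\dim L^e\ge1$. Let $Z_d$ be the union of $Z_0$ and the $V^e$ with $e$ of rank at most $d$. Each $Z_d$ is $M$-stable, because the rank of $\gamma e\gamma^{-1}$ is at most that of $e$. Also $Z_q=V$.

Suppose $f$ is homogeneous and piecewise linear on $Z_{d-1}$, and commutes with $M$ there. For each $e$ of rank $d$, it maps $Z_{d-1}\cap V^e$ into $W^e$. Extend this restriction to a homogeneous piecewise linear map $f_e\colon V^e\to W^e$. For example, refine to a complete simplicial fan and assign zero to the rays outside $Z_{d-1}$. Then average:
$$\bar f_e(x)=\frac1{|M_e|}\sum_{\eta\in M_e}\eta^{-1}f_{\eta\eta^{-1}}(\eta x),\qquad M_e=\{\eta\in M:\eta^{-1}\eta=e\}.$$
The map $\bar f_e$ agrees with $f$ on $Z_{d-1}\cap V^e$. For distinct $e,e'$ of rank $d$ we have $V^e\cap V^{e'}=V^{ee'}\subset Z_{d-1}$. So the $\bar f_e$ glue to an extension of $f$ to $Z_d$.

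To check that it commutes with $M$, let $x\in V^e\setminus Z_{d-1}$ lie in the domain of $\gamma\in M$. Then $e\gamma^{-1}\gamma=e$, as otherwise $x$ would lie in the domain of an idempotent of smaller rank. Replacing $\gamma$ by $\gamma e$, we may assume $\gamma\in M_e$. Now $\eta\mapsto\eta\gamma$ is a bijection $M_{\gamma\gamma^{-1}}\to M_e$, which gives $\bar f_{\gamma\gamma^{-1}}(\gamma x)=\gamma\bar f_e(x)$. Induction on $d$ finishes the proof. ∎

*Proof of Theorem 2B.3(b).* ReLU on $\mathbb R$ commutes with every partial symmetry, so (C1) holds. Lemma 2G.1 gives (C2), and applied to the points $(v,1)$ and $(v,0)$ it gives (C3).

Clearly $M\subset\mathrm{Gal}(\mathrm{PL}_M)$. Conversely, let $\gamma\in\mathrm{Gal}(\mathrm{PL}_M)$. Let $v$ be a tuple listing bases of all the spaces $\mathrm{dom}_L\gamma$, including $1\in\mathbb R$. No scalar map in $\mathrm{PL}_M$ separates $v$ from $\gamma v$. By Lemma 2G.1, $\gamma v=t\eta v$ for some $\eta\in M$ and $t>0$. The entry $1$ forces $t=1$. Hence $\gamma$ is a restriction of $\eta e_v$.

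By Lemma 2G.1 again, every $w\in L^{e_v}$ equals $f(v)$ for some $f\in\mathrm{PL}_M$, and so lies in $\mathrm{dom}_L\gamma$. Thus $\gamma=\eta e_v\in M$. ∎

*Proof of Theorem 2B.3(c).* Scalar ReLU and the networks of Proposition 2E.1, for all $L\in S$, use a finite subset $\mathcal A_0\subset\mathcal A$. This subset is connected: $\sum_j\lambda_j$ gives (C2), and $k(x,t)=\sum_j\mu_j\big(x,\min(\lambda_j(x),ct^+)\big)$ gives (C3) for large $c$.

So $\mathrm{Gal}(\mathcal A_0)$ is finite. For each of its elements outside $\mathrm{Gal}(\mathcal A)$, add an activation from $\mathcal A$ that does not commute with it. By (a), the resulting finite set generates $\mathrm{Net}(\mathcal A)$.

Finally, if $\mathrm{Net}(\mathcal A')\supset\mathrm{Net}(\mathcal A)$, then $\mathcal A'$ is connected. By (a), its class is determined by the subset $\mathrm{Gal}(\mathcal A')$ of the finite set $\mathrm{Gal}(\mathcal A)$. ∎

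**Remark 2G.2.** For connected $\mathcal A$ and $v\neq0$, we obtain $W(v)=W^{e_v}$, with $e_v$ taken in $\mathrm{Gal}(\mathcal A)$. This is a Schur lemma for the architecture. For $M_G$ and generic $v$ in a simple $L$, it reads $K(v)=K^{\ker L}$. That is the normal subgroup criterion of [GTW, Theorem 2H.3].

### 2H. Why these hypotheses?

In both examples, $G=\mathbb Z/2\mathbb Z$ and $L$ is the sign representation.

**Example 2H.1.** Connectedness cannot be dropped from Theorem 2B.4. Let the absolute value $L\to\mathbb R$ be the only activation. The networks $L^3\to\mathbb R$ are the sums $\sum_jc_j|\ell_j|$ with $\ell_j$ linear. They interpolate $\max(|x|,|y|,|z|)$ on every finite set, by the proof of Lemma 3A.1 below. This function is not such a sum, because its kinks do not form a union of planes. ◇

**Example 2H.2.** Homogeneity of the activations cannot be dropped either. Take ReLU on $\mathbb R$, the gate $L\oplus\mathbb R\to L$ that clips $x$ to $[-|t|,|t|]$, and the map $L\to\mathbb R$ given by $x\mapsto(|x|-1)^+$. Then (C1)–(C3) hold, and $|x|$ is the uniform limit of $(|cx|-1)^+/c$ as $c\to\infty$.

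However, in a network with input $L$, every feature in $L$ vanishes at $x=0$ by equivariance. So every network $L\to\mathbb R$ is constant near $0$, and none equals $|x|$. ◇

## 3. Reduction to simple representations

Following [GTW], a ***block*** $\mathrm{ReLU}_V^W$ is a composite
$$V\xrightarrow{\ \iota\ }R\xrightarrow{\ \mathrm{ReLU}\ }R\xrightarrow{\ p\ }W.$$
We allow all equivariant linear maps $\iota$ and $p$. We call an architecture ***complete*** if every equivariant piecewise linear map $V\to W$ is a network with biases. By Theorems 2B.3 and 2B.4, a connected architecture is complete exactly when its Galois monoid is $M_G$.

### 3A. Overtones can be discarded

To compute Galois monoids, we only need interpolation on finite sets.

**Lemma 3A.1.**

(a) Let $F\subset V\setminus\{0\}$ be finite and $G$-stable. Let $\phi\colon F\to W$ be equivariant, with $\phi(cz)=|c|\phi(z)$ whenever $z,cz\in F$. Then $\phi$ agrees on $F$ with a sum of blocks $\mathrm{ReLU}_V^W$.

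(b) If all blocks $\mathrm{ReLU}_{V\oplus\mathbb R}^W$ commute with a partial symmetry $\gamma$, then so does every equivariant map $V\to W$, continuous or not.

*Proof.* (a) For pairwise nonproportional $z$, the functions $\ell\mapsto|\ell(z)|$ on $V^*$ are linearly independent, as their kinks lie on different hyperplanes. So there are linear forms $\ell_j$ and vectors $w_j$ with $\phi(z)=\sum_j|\ell_j(z)|w_j$ on $F$. Averaging over $G$ gives
$$\phi(z)=\sum_j\frac1{|G|}\sum_{g\in G}|\ell_j(g^{-1}z)|\,gw_j.$$
The $j$th term is $p\,\mathrm{ReLU}(\iota z)+p\,\mathrm{ReLU}(-\iota z)$, where $(\iota z)(g)=\ell_j(g^{-1}z)$ and $p(x)=|G|^{-1}\sum_gx(g)\,gw_j$.

(b) For $v\in\mathrm{dom}_V\gamma$, apply (a) to $F=(Gv\cup G\gamma v)\times\{1\}$. ∎

Let $R_S\subset R$ be the sum of the isotypic components belonging to $S$, and let $\mathrm{pr}_S\colon R\to R_S$ be the equivariant projection.

**Theorem 3A.2 (Band-limited networks).** For every $S$, the single activation $\mathrm{pr}_S\circ\mathrm{ReLU}\colon R_S\to R_S$ is complete.

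*Proof.* Every equivariant linear map $V\to R$ lands in $R_S$, and every equivariant linear map $R\to W$ factors through $\mathrm{pr}_S$. So all blocks $\mathrm{ReLU}_V^W$ are networks. The architecture is connected by Lemma 2A.4. By Lemma 3A.1(b), all equivariant maps commute with its Galois monoid. Apply Theorem 2B.4. ∎

For a given $f\colon V\to W$, we can take $S$ to consist of $\mathbb R$ and the constituents of $V$ and $W$. The depth $O(q^2)$ then does not depend on $|G|$. This gives a precise form to the suggestion in [GTW] that learning a low frequency function needs little of the high frequency part of a network.

### 3B. Two simple representations at a time

From now on $S$ contains all simple representations. Let $\mathcal A_2$ consist of the blocks $\mathrm{ReLU}_{L\oplus L'}^K$ with $L,L',K$ simple. Let $\mathcal A_1\subset\mathcal A_2$ consist of those with $L'=\mathbb R$. Thus $\mathcal A_1$ consists of the maps in the interaction graphs of [GTW], each supplied with a threshold. Both architectures are connected by Lemma 2A.4.

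**Theorem 3B.1 (Pairs generate).** For every finite group, $\mathcal A_2$ is complete.

*Proof.* Let $\gamma\in\mathrm{Gal}(\mathcal A_2)$. We first show that every equivariant bilinear map $B\colon L\times L'\to K$ commutes with $\gamma$.

Let $0\neq z\in\mathrm{dom}_{L\oplus L'}\gamma$, and put $F=Gz\cup G\gamma z$. The even network $\nu$ is constant on $F$, so proportional points of $F$ agree up to sign. Since $B$ is even on $L\oplus L'$, Lemma 3A.1(a) gives a network that agrees with $B$ at $z$ and $\gamma z$. Hence $B$ commutes with $\gamma$.

The rest is the usual Tannakian argument. Decomposing $R$ into simple representations, we see that the pointwise product $R\times R\to R$ commutes with $\gamma$. So do the right translations, which are equivariant linear maps. Therefore $\mathrm{dom}_R\gamma$ is a unital subalgebra of $R$ that is stable under right translations. It consists of the functions constant on the parts of a right invariant partition of $G$, so it equals $R^H$ for a subgroup $H$.

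The unital algebra map $\phi\mapsto(\gamma\phi)(1)$ on $R^H$ is evaluation at some point $g^{-1}$. Right translation gives $(\gamma\phi)(x)=\phi(g^{-1}x)$ for all $x\in G$. So $\gamma=ge_H$ on $R$, and hence on every simple representation. Thus $\mathrm{Gal}(\mathcal A_2)=M_G$. ∎

By Theorem 2B.3(c), finitely many of these blocks already suffice.

### 3C. One simple representation at a time

For $\mathcal A_1$ there is an obstruction, and it involves subgroups that need not be normal.

**Theorem 3C.1 (Factorizations obstruct).**

(a) Suppose $G=H_1H_2$ for proper subgroups $H_1,H_2$. Then $\mathrm{ReLU}\colon R\to R$ is not in the pointwise closure of the $\mathcal A_1$-networks with biases. This remains true if all equivariant maps $L\oplus\mathbb R^m\to K$, with $L,K$ simple, are allowed as activations.

(b) Suppose $G$ is not perfect. Then $\mathcal A_1$ is complete if and only if $G$ is cyclic of prime power order.

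*Proof.* (a) Let $e$ be the partial identity with $V^e=V^{H_1}+V^{H_2}$. There is only one double coset of $H_1$ and $H_2$, so
$$\dim\mathrm{Hom}_G\big(\mathrm{Fun}(G/H_1),\mathrm{Fun}(G/H_2)\big)=1.$$
Hence, for each nontrivial simple $L$, one of $L^{H_1}$ and $L^{H_2}$ is zero. Every vector of $(L\oplus\mathbb R^m)^e$ is therefore fixed by $H_1$ or by $H_2$. So every equivariant map out of $L\oplus\mathbb R^m$ commutes with $e$.

It remains to show that ReLU on $R$ does not. We have $\mathbf 1_{H_1}+\mathbf 1_{H_2}-\mathbf 1\in R^e$, and ReLU sends this to $\mathbf 1_{H_1\cap H_2}$. Suppose the latter equals $\phi_1+\phi_2$, with $\phi_i$ constant on the cosets $H_ix$. Choose cosets $Y_i\neq H_i$. Since every coset of $H_1$ meets every coset of $H_2$,
$$\phi_1(H_1)+\phi_2(H_2)=1,\qquad\phi_1(H_1)+\phi_2(Y_2)=\phi_1(Y_1)+\phi_2(H_2)=\phi_1(Y_1)+\phi_2(Y_2)=0.$$
These equations are inconsistent.

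(b) Suppose $\mathcal A_1$ is complete. Choose a normal subgroup $H$ of prime index and $g\notin H$. Then $G=H\langle g\rangle$, so $G=\langle g\rangle$ by (a). A cyclic group whose order has two prime divisors factorizes, so $|G|$ is a prime power. The converse is Corollary 4A.2 below. ∎

**Example 3C.2.** The group $A_5$ is simple, so by [GTW] each nontrivial simple representation has nonzero piecewise linear maps to all the others. But $A_5$ is the product of $A_4$ and a subgroup of order five. So these maps do not generate the theory, even with thresholds. ◇

**Remark 3C.3.** We do not determine whether $\mathcal A_1$ is complete for the perfect groups that have no factorization.

## 4. Example: cyclic groups

Let $G=\mathbb Z/n\mathbb Z$. As in [GTW], let $\mathrm{ord}(L)$ be the order of the generator acting on the simple representation $L$. Every divisor of $n$ occurs as an order. We say that $K$ is an ***overtone*** of $L$ if $\mathrm{ord}(K)$ divides $\mathrm{ord}(L)$.

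### 4A. Networks of pure tones

Let $D$ be a nonempty set of divisors of $n$ that is closed under taking divisors. Let $V_D$ be the sum of the isotypic components of $V$ with order in $D$, and let $e_D$ be the partial identity with these domains.

**Theorem 4A.1.** The Galois monoid of $\mathcal A_1$ consists of the elements $ge_D$. Hence an equivariant piecewise linear map $f\colon V\to W$ is an $\mathcal A_1$-network with biases if and only if $f(V_D)\subset W_D$ for all $D$.

Thus the flow from tones to overtones observed in [GTW] characterizes the maps that can be built from pure tones.

*Proof.* Every nonzero vector of a simple $L$ has stabilizer $\ker L$. The space $K^{\ker L}$ is $K$ if $K$ is an overtone of $L$, and zero otherwise.

Let $(v,t)\in(L\oplus\mathbb R)_D$, and apply a block with values in $K$. If $v=0$, the result is $G$-fixed. If $v\ne0$, then $\mathrm{ord}(L)\in D$, and the result is zero unless $K$ is an overtone of $L$. In both cases it lies in $K_D$. So $ge_D\in\mathrm{Gal}(\mathcal A_1)$.

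Conversely, let $\gamma\in\mathrm{Gal}(\mathcal A_1)$. The abelian group $G$ acts by equivariant maps, so each $\mathrm{dom}_L\gamma$ is a subrepresentation, and is $0$ or $L$. Suppose it is $L$, and choose $0\ne v\in L$. By Lemma 3A.1(b), all equivariant maps $L\to K$ commute with $\gamma$.

Applying this to the indicator function of the orbit of $v$ gives $\gamma v=g_Lv$ for some $g_L\in G$. If $K$ is an overtone of $L$, then every $w\in K$ is the value at $v$ of an equivariant map. So $\gamma$ is defined on all of $K$ and equals $g_L$ there.

It follows that the domains of $\gamma$ are the $V_D$ for some $D$. It also follows that $g_L\equiv g_{L'}$ modulo $\gcd(\mathrm{ord}(L),\mathrm{ord}(L'))$, by comparing on a common overtone of that order. The Chinese remainder theorem gives one $g\in G$ that acts as $g_L$ on each such $L$. Thus $\gamma=ge_D$. The second statement follows from Theorem 2B.4. ∎

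**Corollary 4A.2.** If $n$ is a prime power, then $\mathcal A_1$ is complete.

*Proof.* Each $D$ is the set of divisors of its largest element $d$. So $e_D=e_H$ for $H=d\mathbb Z/n\mathbb Z$. ∎

### 4B. Small cases

**Example 4B.1.** For $n=6$, the elements of $\mathrm{Gal}(\mathcal A_1)$ are distributed as follows.

| $D$ | frequencies in $V_D$ | fixed space of a subgroup? | number of elements $ge_D$ |
|---|---|---|---|
| $\{1\}$ | $L_0$ | yes | 1 |
| $\{1,2\}$ | $L_0,L_3$ | yes | 2 |
| $\{1,3\}$ | $L_0,L_2$ | yes | 3 |
| $\{1,2,3\}$ | $L_0,L_2,L_3$ | no | 6 |
| $\{1,2,3,6\}$ | all | yes | 6 |

The Galois monoid has 18 elements, while $M_G$ has 12. The fourth row is the extra symmetry from Section 1A. ◇

**Example 4B.2.** For $n=3$ we can classify all connected architectures. The nontrivial simple representation is $\mathbb C$, with endomorphism ring $\mathbb C$. A partial symmetry is therefore either $e_G$ or multiplication on $\mathbb C$ by a nonzero complex number. A finite symmetry monoid consists of $e_G$ and the $3k$th roots of unity, for some $k\ge1$.

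So whatever its activations are, a connected architecture for $\mathbb Z/3\mathbb Z$ computes, with biases, exactly the piecewise linear maps that commute with rotation by $2\pi/(3k)$, for a unique $k$. It is complete if and only if $k=1$. ◇

## References

[Ai] V. Aiello. Piecewise linear equivariant maps for compact groups. arXiv:2608.21645.

[AGARD] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023. arXiv:2306.06529.

[ABMM] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR 2018.

[BP] K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. 143 (1975).

[BHRSY] F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.

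[CM] L. M. Cabrer, D. Mundici. A Stone–Weierstrass theorem for MV-algebras and unital ℓ-groups. arXiv:1312.7515.

[DLS] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.

[EF] B. Everitt, J. Fountain. Partial symmetry, reflection monoids and Coxeter groups. Adv. Math. 223 (2010).

[FWW] M. Finzi, M. Welling, A. G. Wilson. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. arXiv:2104.09459.

[FW] D. Franzen, M. Wand. Nonlinearities in steerable SO(2)-equivariant CNNs. arXiv:2109.06861.

[GTW] J. Gibson, D. Tubbenhauer, G. Williamson. Equivariant neural networks and piecewise linear representation theory. arXiv:2408.00949.

[Le] J. Leech. Inverse monoids with a natural semilattice ordering. Proc. London Math. Soc. 70 (1995).

[MFSL] H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML 2019.

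[PDLS] M. Pacini, X. Dong, B. Lepri, G. Santin. Separation power of equivariant neural networks. arXiv:2406.08966.

[PPLTW] M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814.

[Pi] A. F. Pixley. The ternary discriminator function in universal algebra. Math. Ann. 191 (1971).

[Ra] S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML 2020.

[RD] I. Reshef, N. Dym. On the (non) injectivity of piecewise linear Janossy pooling. arXiv:2505.20150.

[Sh] M. Shayestehfar. Graded representation theory of equivariant neural networks. arXiv:2609.25776.

[SHLSD] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
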